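# Is One Translation Enough? The Components of the 1-D Unbalanced Optimal Transport Plan

Claude

*Autonomous unpublished manuscript*

**Abstract.** Translation invariant solvers accelerate unbalanced optimal transport (UOT) by optimizing one constant shift of the dual potentials. The optimal plan, however, is supported on a forest, and every tree carries a shift of its own. We ask how many trees there are. We first show that connectedness decides whether translation invariant Sinkhorn brings an unbounded gain or no gain as the regularization vanishes, and whether the 1-D Frank-Wolfe iterates converge at a fast or a slow rate. Our main result concerns empirical measures on the line, with quadratic cost and penalty $\rho\,\mathrm{KL}$. As the samples grow, the number of trees neither diverges nor tends to one. It converges in law, and the places where the plan breaks converge to an explicit determinantal point process. For uniform samples on $[0,1]$, the plan is connected with limiting probability $\kappa/\sinh\kappa$, where $\kappa=2/\sqrt\rho$.

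## 1 Introduction

**Unbalanced optimal transport.** Let $\alpha_N$ and $\beta_M$ be the uniform probability measures on real points $x_1<\dots<x_N$ and $y_1<\dots<y_M$, with $N,M\ge2$. Put $C_{ij}=(x_i-y_j)^2$ and fix $\rho>0$. We study the problem [2]
$$\min_{\pi\ge0}\ \langle\pi,C\rangle+\rho\,\mathrm{KL}(\pi_1|\alpha_N)+\rho\,\mathrm{KL}(\pi_2|\beta_M),\tag{1}$$
where $\pi_1,\pi_2$ are the marginals of $\pi$ and $\mathrm{KL}(\mu|\nu)=\sum_i(\mu_i\log(\mu_i/\nu_i)-\mu_i+\nu_i)$. A plan is optimal if and only if there are potentials $(f,g)$ with
$$\pi_1=e^{-f/\rho}\alpha_N,\qquad \pi_2=e^{-g/\rho}\beta_M,\qquad f_i+g_j\le C_{ij}\ \text{ with equality if }\pi_{ij}>0.\tag{2}$$

**Translation invariant solvers.** After adding $\varepsilon\,\mathrm{KL}(\pi|\alpha_N\otimes\beta_M)$ to (1), one can run Sinkhorn's algorithm [3], which is slow for $\varepsilon\ll\rho$. Séjourné, Vialard and Peyré [1] traced this to the direction $(f+\lambda,g-\lambda)$. They maximize the dual objective $\mathcal F_\varepsilon$ over $\lambda$, which gives an invariant objective $\mathcal H_\varepsilon$. From it they derive the $\mathcal H$-Sinkhorn algorithm and a Frank-Wolfe (FW) solver for $\varepsilon=0$ on the line. Their bound for $\mathcal H$-Sinkhorn improves the usual rate by Birkhoff contraction factors. These tend to one exponentially fast as $\varepsilon\to0$, so the bound leaves the actual gain in that regime undetermined.

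**Supports of UOT plans.** The support of $\pi$ is a forest. The equalities $f_i+g_j=C_{ij}$ on its edges leave one free translation per tree, whereas $\mathcal H_\varepsilon$ removes only one in total. Sparse supports are exploited by regularization path methods [4], by the network simplex method of [5], which shifts potentials tree by tree, and by the support identification results of [6]. These works treat a fixed instance. For random inputs, convergence rates are available for several empirical UOT problems [7, 8]. Such rates cannot detect connectedness, which depends on single edges of vanishing mass. We know of no earlier result on the law of the number of trees.

**Random forests and Jacobians.** The law we obtain belongs to a known family. Determinantal processes with Green kernels arise from renewal processes [10]. They also describe random rooted spanning forests, whose number of trees is a sum of independent Bernoulli variables [9]. Those forests are defined by their weights, while ours solves an optimization problem with i.i.d. data.

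Our proof borrows two ideas. In shape-restricted regression, the trace of the Jacobian of an estimator counts its free parameters [11]. In the theory of microstructure, weak continuity of minors constrains the statistics of oscillating gradients [12].

**Contributions.** Section 2 describes the trees through a finite set of *cuts* in $(0,1)$. Section 3 shows, by standard local arguments, that both solvers of [1] change behaviour according to whether this set is empty. Section 4 contains the main result, Theorem 1, which gives the joint limit law of the number and positions of the cuts for any two positive $C^1$ densities on compact intervals. Section 5 proves the two estimates behind it by slightly deforming the samples.

## 2 Properties of the optimal plan

The optimal marginals are unique by strict convexity of KL, and positive by (2). The plan is their monotone coupling, so it is unique too. Write $m(\pi)$ for its mass and set
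$$A_i=\frac1{m(\pi)}\sum_{l\le i}\pi_{1,l},\qquad B_j=\frac1{m(\pi)}\sum_{l\le j}\pi_{2,l}.$$
Then $\pi_{ij}/m(\pi)$ is the length of $(A_{i-1},A_i]\cap(B_{j-1},B_j]$. When this interval is nonempty, we call $(i,j)$ an *edge* and the points of the interval its *levels*.

**Cuts.** Define
$$S_N=\{A_1,\dots,A_{N-1}\}\cap\{B_1,\dots,B_{M-1}\}.$$
The points $x_i$ and $x_{i+1}$ have a common neighbour unless $A_i\in S_N$. The support is therefore a forest with $1+|S_N|$ trees, one for each interval of $[0,1]\setminus S_N$, and $\pi$ has exactly $N+M-1-|S_N|$ nonzero entries. For comparison, the balanced plan between $\alpha_N$ and $\beta_M$ has $\gcd(N,M)$ trees.

**Proposition 1.** *Let $\mathcal T$ be a bipartite forest on the $N+M$ indices, without isolated vertices. There is a unique pair $(f^{\mathcal T},g^{\mathcal T})$ such that $f_i+g_j=C_{ij}$ on the edges and such that $e^{-f/\rho}\alpha_N$ and $e^{-g/\rho}\beta_M$ give the same mass to each tree. It is real analytic in $(x,y)\in\mathbb R^{N+M}$, and it is the optimal pair when $\mathcal T$ is the support of $\pi$.*

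*Moreover, for almost every $(x,y)$, the optimal pair satisfies $f_i+g_j<C_{ij}$ whenever $i$ and $j$ lie in different trees of the support.*

*Proof.* On each tree, the edge equations determine the potentials up to a translation. Equality of masses fixes that translation to be
$$\frac\rho2\log\frac{\langle\alpha_N,e^{-f/\rho}\rangle}{\langle\beta_M,e^{-g/\rho}\rangle},$$
with sums restricted to the tree. This is the formula of [1, Proposition 2], and the first claims follow.

Let $i,j$ lie in different trees of $\mathcal T$. Moving all points of the tree of $i$ by a common amount leaves $(f^{\mathcal T},g^{\mathcal T})$ unchanged and can make $C_{ij}$ arbitrarily large. Thus $C_{ij}-f_i^{\mathcal T}-g_j^{\mathcal T}$ is a nonzero analytic function, and its zero set is negligible. There are finitely many choices of $(\mathcal T,i,j)$. ∎

We call $(x,y)$ *generic* when these strict inequalities hold.

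## 3 Connectedness and translation invariant solvers

In this section the points are fixed and generic.

**Sinkhorn.** Put $\tau=\rho/(\rho+\varepsilon)$. The usual algorithm, $\mathcal F$-Sinkhorn, alternates
$$g_j\leftarrow-\tau\varepsilon\log\langle\alpha_N,e^{(f-C_{\cdot j})/\varepsilon}\rangle,\qquad f_i\leftarrow-\tau\varepsilon\log\langle\beta_M,e^{(g-C_{i\cdot})/\varepsilon}\rangle.$$
By [1, Proposition 4], the updates of $\mathcal H$-Sinkhorn differ from these by constants, and its output depends only on the iterate modulo constants. The local rates $r_{\mathcal F}$ and $r_{\mathcal H}$ are thus the spectral radii of the Jacobian of one full iteration at its fixed point, acting on $\mathbb R^N$ and on $\mathbb R^N/\mathbb R\mathbb 1$ respectively. The *gain* $\log r_{\mathcal H}/\log r_{\mathcal F}$ compares the numbers of iterations needed per digit of accuracy.

**Proposition 2.** *If $S_N=\emptyset$, then $r_{\mathcal H}$ tends to a limit smaller than $1$ as $\varepsilon\to0$, and the gain tends to $+\infty$. If $S_N\ne\emptyset$, the gain tends to $1$.*

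*Proof.* Let $\pi^\varepsilon$ be the regularized optimal plan. As in the balanced case [14], differentiation gives the Jacobian $\tau^2P_\varepsilon$, where
$$P_\varepsilon=\operatorname{diag}(\pi^\varepsilon_1)^{-1}\pi^\varepsilon\operatorname{diag}(\pi^\varepsilon_2)^{-1}(\pi^\varepsilon)^\top.$$
This matrix is stochastic, and it is self-adjoint and positive semidefinite in $\ell^2(\pi_1^\varepsilon)$. If $\mu_\varepsilon$ is its second eigenvalue, then $r_{\mathcal F}=\tau^2$ and $r_{\mathcal H}=\tau^2\mu_\varepsilon$.

The plan $\pi^\varepsilon$ is $O(\varepsilon)$-optimal for the coercive problem (1). Hence $\pi^\varepsilon\to\pi$, and the potentials converge because the marginals determine them. If $S_N=\emptyset$, the limit $P_0$ is irreducible, so $\mu_\varepsilon\to\mu_0<1$.

Otherwise, genericity gives $\pi^\varepsilon_{ij}=O(e^{-c/\varepsilon})$ between different trees, for some $c>0$. The Rayleigh quotient of the centered indicator of a tree then gives $1-\mu_\varepsilon=O(e^{-c/\varepsilon})$. We conclude using $\log\tau^2\sim-2\varepsilon/\rho$. ∎

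**Frank-Wolfe.** Regard $z=(f,g)$ modulo the global translation, and let $z^\star$ be the optimum. The solver of [1] iterates
$$z_{n+1}=z_n+\tfrac2{n+2}(v_n-z_n).$$
Here $v_n$ is the pair of potentials given by the north-west corner rule for the balanced problem with marginals $\nabla\mathcal H_0(z_n)$. Its constraints are tight on a spanning tree, so it takes finitely many values. The next statement is an instance of the classical contrast between optima at vertices and optima inside faces [15, 16].

**Proposition 3.** *If $S_N=\emptyset$, then $\|z_n-z^\star\|=O(n^{-2})$. If $S_N\neq\emptyset$, then $\limsup_n n\|z_n-z^\star\|>0$.*

*Proof.* The iterates stay in a polytope on which $\mathcal H_0$ is smooth, so the usual FW analysis [17] gives $z_n\to z^\star$. Without cuts, the north-west corner rule selects the same tree for all marginals close to the optimal ones. Eventually $v_n=z^\star$, and $z_{n+1}-z^\star=\frac n{n+2}(z_n-z^\star)$.

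With a cut, genericity shows that $z^\star$ differs from every possible $v_n$. Hence $\|z_{n+1}-z_n\|\ge c/n$ for some $c>0$ and all large $n$. ∎

## 4 Limit law of the cuts in 1-D

**Setting.** Let $\alpha,\beta$ be probability measures with positive $C^1$ densities on two compact intervals. From now on, $(x_i)$ and $(y_j)$ are independent sorted i.i.d. samples from $\alpha$ and $\beta$. We keep $\rho$ fixed and let $N\to\infty$, with $M/N$ bounded away from $0$ and $\infty$.

Let $\xi,\zeta:[0,1]\to\mathbb R$ be the quantile functions of the two normalized marginals of the optimal UOT plan between $\alpha$ and $\beta$. They are $C^2$ with positive derivatives (Lemma 4). Define
$$q(s)=\frac4\rho\,\xi'(s)\zeta'(s).$$
Let $Z$ solve $Z''=qZ$ with $Z(0)=0$ and $Z'(0)=1$. Let $G$ be the Green kernel of $-\partial_s^2+q$ on $[0,1]$ with zero boundary values. We also write $G$ for its integral operator.

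**Theorem 1.** *The cut set $S_N$, viewed as a finite increasing sequence, converges in law to a random finite set $S\subset(0,1)$. One has $\mathbb P(S=\emptyset)=1/Z(1)$. On configurations $0=s_0<s_1<\dots<s_k<s_{k+1}=1$ with $k\geq1$ cuts, the law of $S$ has density*
$$\frac1{Z(1)}\ \prod_{a=1}^kq(s_a)\ \prod_{a=0}^k(s_{a+1}-s_a).\tag{3}$$
*Equivalently, $S$ is determinantal with kernel $q(s)G(s,s')$.*

*In particular, the number of trees converges in law to one plus a sum of independent Bernoulli variables with parameters $1/(1+\nu_l)$. Here $(\nu_l)_{l\ge1}$ are the eigenvalues of $-H''=\nu qH$, $H(0)=H(1)=0$.*

Samples are almost surely generic. The favourable cases of Propositions 2 and 3 therefore occur with limiting probability $1/Z(1)$, which always lies strictly between $0$ and $1$.

**Closed form for uniform samples.**

**Corollary 1.** *Let $\alpha=\beta$ be uniform on $[0,1]$, and let $\kappa=2/\sqrt\rho$. For every $k\ge1$,*
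$$\mathbb P(\text{the plan has }k\text{ trees})\longrightarrow\frac{\kappa^{2k-1}}{(2k-1)!\,\sinh\kappa}.$$
*Given $k$ trees, their normalized masses converge in law to the Dirichlet distribution with parameters $(2,\dots,2)$.*

*Proof.* Here $\xi(s)=\zeta(s)=s$, so $q=\kappa^2$ and $Z(1)=\sinh\kappa/\kappa$. The product of the $k$ gaps in (3) has integral $1/(2k-1)!$. ∎

For $\rho=10$, $1$ and $0.1$, the limiting probability that one translation is enough is about $0.94$, $0.55$ and $0.02$.

**Two estimates.** For a finite set $S\subset(0,1)$, let $I_Sh$ be the piecewise affine function with knots $S\cup\{0,1\}$ that equals $h$ on $S$ and vanishes at $0$ and $1$. Thus
$$I_Sh=\sum_{s\in S}h(s)\Lambda_s,$$
where $\Lambda_s$ is the hat function at $s$. The operator $I_S$ is positive and does not increase the sup norm. Below, $\langle\cdot,\cdot\rangle$ denotes integration on $[0,1]$.

**Proposition 4.** *For $p\geq1$, $h_1,\dots,h_p\in C^1[0,1]$ and $\psi_1,\dots,\psi_p\in L^1[0,1]$,*
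$$\mathbb E\det\big[\langle I_{S_N}h_a,\psi_b\rangle\big]_{a,b\le p}\longrightarrow\det\big[\langle h_a,qG\psi_b\rangle\big]_{a,b\le p}.\tag{4}$$

These limits cannot distinguish one cut from several very close cuts. For that we need a second estimate.

**Proposition 5.** *Let $r,\delta>0$. Let $E_N(r,\delta)$ be the event that there are cuts $s<s'\le s+\delta$ such that the interval of $[0,1]\setminus S_N$ ending at $s$ and the one starting at $s'$ both have length at least $r$. Then $\limsup_N\mathbb P(E_N(r,\delta))\le c_r\delta$, with $c_r$ independent of $\delta$.*

Both propositions are proved in Section 5.

*Proof of Theorem 1.* The nonempty compact subsets of $[0,1]$ form a compact space for the Hausdorff distance. By Skorokhod's theorem, we may extract from any subsequence a further one along which $S_N\cup\{0,1\}\to\bar S$ almost surely. Put $S=\bar S\cap(0,1)$.

Partition $(0,1]$ into intervals $J_1,\dots,J_p$ of length $1/p$. For any finite $S'\subset(0,1)$,
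$$S'\cap J_a\ne\emptyset\quad\Longrightarrow\quad p\int_{J_a}I_{S'}\mathbb 1_{J_a}\ge\frac12.\tag{5}$$
Indeed, the integrand equals $1$ between the extreme points of $S'\cap J_a$, and is affine and nonnegative on each remaining side.

*Step 1: $S$ is finite.* Choose $h\in C^1$ with $\mathbb 1_{J_a}\le h\le1$ and $\int h\le3/p$. Apply the $1\times1$ case of (4) with $\psi=p\mathbb 1_{J_a}$, use (5), and sum over $a$. This gives
$$\limsup_N\mathbb E\,\#\{a:S_N\cap J_a\neq\emptyset\}\le c:=6\|q\|_\infty\|G\|_\infty.$$
If $S$ has $k$ points at mutual distances greater than $1/p$, then so does $S_N$ for large $N$. This event therefore has probability at most $c/k$. Letting $p\to\infty$ gives $\mathbb P(|S|\ge k)\le c/k$.

*Step 2: cuts do not merge or reach the endpoints.* Take $0<\delta<r$, and suppose that the gaps of $\bar S$ exceed $2r$. For large $N$, the set $S_N\cup\{0,1\}$ splits into nonempty groups, one for each point of $\bar S$. The groups have diameter at most $\delta$ and are separated by at least $r$.

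If an interior group has two or more points, then $E_N(r,\delta)$ holds.

If an end group contains a cut, its innermost cut $s$ satisfies $\int\Lambda_s\ge r/2$. Choose $h\in C^1$ with values in $[0,1]$, equal to $1$ within $\delta$ of the endpoints, and with $\int h\le4\delta$. Then $\langle I_{S_N}h,1\rangle\ge r/2$. By (4) and Markov's inequality, this inequality has probability $O(\delta/r)$ in the limit.

Let $N\to\infty$, then $\delta\to0$, then $r\to0$. We obtain $\mathbb P(|S_N|\ne|S|)\to0$. Hence $S_N\to S$ in probability as finite sequences.

*Step 3: $S$ is determinantal.* By Step 2 and bounded convergence, (4) holds with equality for $S$. By bounded pointwise approximation, this equality extends to indicators of intervals $h_a$. Define
$$\mathsf M_{ab}=p\int_{J_b}I_S\mathbb 1_{J_a},\qquad \mathsf K_{ab}=p\int_{J_a}\int_{J_b}q(s)G(s,s')\,ds'\,ds.$$
Let $z:[0,1]\to[0,1]$ be continuous, and let $\mathsf D$ be the diagonal matrix of the values of $1-z$ at the midpoints of the $J_a$. Expanding in principal minors gives
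$$\mathbb E\det(\mathrm{Id}-\mathsf M\mathsf D)=\det(\mathrm{Id}-\mathsf D\mathsf K).\tag{6}$$

Row $a$ of $\mathsf M$ vanishes when $J_a$ misses $S$. On the left we may thus keep only the indices of intervals meeting $S$. The remaining matrix $\mathsf M$ is nonnegative, has column sums at most $1$, and has diagonal entries at least $1/2$ by (5). Every column of the remaining matrix $\mathrm{Id}-\mathsf M\mathsf D$ has $\ell^1$ norm at most $1$, so its determinant lies in $[-1,1]$.

As $p\to\infty$, the remaining matrix $\mathsf M$ eventually has size $|S|$ and tends to the identity. The right side of (6) is the Fredholm determinant of a step kernel converging uniformly to $(1-z(s))q(s)G(s,s')$. Dominated convergence gives
$$\mathbb E\prod_{s\in S}z(s)=\det\big(\mathrm{Id}-(1-z)qG\big).\tag{7}$$
This is the generating functional of the stated determinantal process. It determines the law of $S$, so the whole sequence converges.

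*Step 4: the density.* Let $G_0(s,s')=\min(s,s')-ss'$ be the Green kernel for $q=0$. The resolvent identity $G(\mathrm{Id}+qG_0)=G_0$ turns (7) into
$$\mathbb E\prod_{s\in S}z(s)=\frac{\det(\mathrm{Id}+zqG_0)}{\det(\mathrm{Id}+qG_0)}.$$
For ordered points, the Brownian bridge covariance $G_0$ satisfies $\det[G_0(s_a,s_b)]=\prod_{a=0}^k(s_{a+1}-s_a)$. The Fredholm expansion therefore gives (3) up to normalization. Iterating $Z(s)=s+\int_0^s(s-s')q(s')Z(s')\,ds'$ identifies the denominator with $Z(1)$.

For constant $z$, the ratio equals $\prod_l(\nu_l+z)/(\nu_l+1)$. This proves the last claim. ∎

## 5 Deformation of the samples

We move the samples by an amount
$$\eta=N^{-2/3}.$$
This is much smaller than $N^{-1/2}$, so their law hardly changes. It is much larger than their spacing, so the total change of the potentials follows a deterministic linear equation. The instantaneous change of the potentials, on the other hand, depends on the current cuts. Comparing the two will give Propositions 4 and 5.

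**The deformation.** Fix a $C^1$ map $\psi:[0,1]\to\mathbb R^p$ vanishing at $0$ and $1$. Set
$$D=\xi-\zeta,\qquad\theta(s)=\int_0^s\psi,\qquad\chi=\frac{\psi}{2(\xi'+\zeta')},\qquad R=2D\chi+\theta.$$
Let $V_1=\chi\circ\xi^{-1}$ and $V_2=-\chi\circ\zeta^{-1}$. For $t\in Q=[0,1]^p$, define
$$x_i^t=x_i+\eta\,t\cdot V_1(x_i),\qquad y_j^t=y_j+\eta\,t\cdot V_2(y_j).$$
For large $N$, these maps are increasing diffeomorphisms of the two supporting intervals. A superscript $t$ refers to problem (1) for the deformed points, and $\nabla$ is the gradient in $t$.

**Regular samples.** Let $X,Y$ be the quantile functions of $\alpha,\beta$, and put $X_N(u)=x_{\lceil Nu\rceil}$ and $Y_M(u)=y_{\lceil Mu\rceil}$. Given a sequence $e_N\to0$, call the samples *regular* if, for all $u,u'\in(0,1]$,
$$|X_N(u)-X(u)|\le e_N,\qquad |(X_N-X)(u')-(X_N-X)(u)|\le e_N(|u'-u|+\eta),\tag{8}$$
and the same holds for $Y_M-Y$. All spacings of regular samples are $o(\eta)$.

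**Lemma 1.** *For a suitable sequence $e_N\to0$, the samples are regular with probability tending to $1$. For every bounded Borel function $L$ of the cut set,*
$$\mathbb E\,L(S_N)=\mathbb E\int_QL(S_N^t)\,dt+o(1).$$

In what follows, $o(1)$ and $O(1)$ are uniform over regular samples, over $t$ and over indices.

**Response of the potentials.** Put $\sigma_i=\xi^{-1}(x_i)$ and
$$F_i(t)=t\cdot R(\sigma_i)-\frac{f_i^t-f_i^0}{\eta}.$$
Let $\bar\theta_i(t)$ be the mean of $\theta$ over the interval of $[0,1]\setminus S_N^t$ that corresponds to the tree of $x_i^t$.

**Lemma 2.** *Each $F_i$ is Lipschitz on $Q$. For regular samples and almost every $t$,*
$$\nabla F_i=\bar\theta_i+o(1),\qquad\sum_{i<N}|\nabla F_{i+1}-\nabla F_i|=O(1).$$

**Lemma 3.** *For regular samples, $F_i(t)=t\cdot\Theta(\sigma_i)+o(1)$, where $\Theta=\theta+(G\psi)'$. In particular $\Theta'=qG\psi$.*

The three lemmas are proved in Appendix A. We also use $\sigma_i=A_i^t+o(1)$, from Lemma 4 there. Integration by parts gives
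$$\bar\theta_{i+1}-\bar\theta_i=\begin{cases}\Delta_s:=\int_0^1\Lambda_s\psi&\text{if }s=A_i^t\in S_N^t,\\0&\text{otherwise.}\end{cases}\tag{9}$$
Note that $\sum_s|\Delta_s|\le\|\psi\|_1$.

**Minors.** We use the weak continuity of determinants [13, §8.2.4] in the following form. If maps $\Phi_N:Q\to\mathbb R^p$ have bounded Lipschitz constants and converge uniformly to $\Phi$, then $\int_Q\det\nabla\Phi_N\to\int_Q\det\nabla\Phi$.

*Proof of Proposition 4.* Both sides of (4) are multilinear in the $\psi_b$ and bounded on $L^1$, uniformly in $N$. We may thus assume that $\psi=(\psi_1,\dots,\psi_p)$ is $C^1$ and vanishes at the endpoints. For regular samples, define
$$\Phi_{N,a}(t)=\sum_{i<N}h_a(\sigma_i)\big(F_{i+1}(t)-F_i(t)\big).$$
Summation by parts writes this as a combination of the $F_i$ whose coefficients are bounded in $\ell^1$. By Lemma 3, $\Phi_{N,a}(t)\to t\cdot\langle h_a,qG\psi\rangle$ uniformly. By Lemma 2 and (9),
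$$\nabla\Phi_{N,a}(t)=\sum_{s\in S_N^t}h_a(s)\Delta_s+o(1)=\langle I_{S_N^t}h_a,\psi\rangle+o(1).$$
These gradients are bounded. Weak continuity gives
$$\int_Q\det\big[\langle I_{S_N^t}h_a,\psi_b\rangle\big]\,dt\longrightarrow\det\big[\langle h_a,qG\psi_b\rangle\big]$$
along every sequence of regular samples, hence uniformly over them. Lemma 1 concludes the proof. ∎

**Close cuts.** We detect two nearby cuts through the area spanned by the vectors $\Delta_s$ and $\Delta_{s'}$. Write $\wedge$ for the determinant of two vectors of $\mathbb R^2$.

*Proof of Proposition 5.* Take $p=2$ and $\psi(a)=a(1-a)\,(1,a)$. For cuts $s<s'$,
$$\Delta_s\wedge\Delta_{s'}=\iint_{a<b}\big[\Lambda_s(a)\Lambda_{s'}(b)-\Lambda_s(b)\Lambda_{s'}(a)\big](b-a)\,a(1-a)\,b(1-b)\,da\,db.$$
The bracket is nonnegative. Its second product vanishes unless $s,s'$ are consecutive and $a,b\in(s,s')$, and on that interval $\Lambda_s$ decreases while $\Lambda_{s'}$ increases. So all terms of the bounded functional
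$$L_\delta(S)=\sum_{s,s'\in S,\ s<s'\le s+\delta}\Delta_s\wedge\Delta_{s'}$$
are nonnegative.

On $E_N(r,\delta)$, restrict the double integral to $a\in[s-r/2,s-r/4]$ and $b\in[s'+r/4,s'+r/2]$. This bounds $L_\delta(S_N)$ below by a positive constant depending only on $r$. It remains to show that $\limsup_N\mathbb E L_\delta(S_N)=O(\delta)$.

For regular samples, let $i^-$ be the least index with $\sigma_{i^-}\ge\sigma_i-2\delta$. It does not depend on $t$. Set
$$\Omega(t)=\sum_{i<N}\nabla(F_i-F_{i^-})\wedge\nabla(F_{i+1}-F_i).$$
By Lemma 2, replacing the first factor by $\bar\theta_i-\bar\theta_{i^-}$ changes $\Omega$ by $o(1)$. This new factor is bounded and has bounded variation in $i$, because $i^-$ is nondecreasing. After summation by parts, we may therefore also replace the second factor by $\bar\theta_{i+1}-\bar\theta_i$, with error $o(1)$.

By (9), the resulting expression is a sum of terms $\Delta_s\wedge\Delta_{s'}$ with $s<s'$. For large $N$ it includes every pair with $s'-s\le\delta$. Hence $L_\delta(S_N^t)\le\Omega(t)+o(1)$ almost everywhere.

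Stokes' formula for Lipschitz functions gives
$$\int_Q\Omega=\oint_{\partial Q}\sum_{i<N}(F_i-F_{i^-})\,d(F_{i+1}-F_i).$$
By Lemma 3, $|F_i-F_{i^-}|\le O(\delta)+o(1)$. By Lemma 2, the map $t\mapsto(F_{i+1}-F_i)_i$ is $O(1)$-Lipschitz from $Q$ to $\ell^1$, and so is its restriction to $\partial Q$. Thus $\int_Q\Omega\le O(\delta)+o(1)$. Lemma 1 and Markov's inequality finish the proof. ∎

## 6 Conclusion

On the line, the UOT plan between two large samples has a random number of trees that stays bounded in probability. Their limit law is governed by the operator $-\partial_s^2+q$. A single translation is enough with limiting probability $1/Z(1)$, and this event decides the asymptotic behaviour of both translation invariant solvers.

The statements about solvers take $\varepsilon\to0$ or $n\to\infty$ before $N\to\infty$. They do not exclude a gain at moderate $\varepsilon$, such as the one observed in [1]. We have treated the quadratic cost with KL penalties. Other divergences, barycenters and higher dimensions remain open.

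## A Appendix of Section 5 - Deformation of the samples

### A.1 Proof of Lemma 1

Write $X_N=X\circ U_N$, where $U_N(u)=\Gamma_{\lceil Nu\rceil}/\Gamma_{N+1}$ and the $\Gamma_i$ are partial sums of independent standard exponential variables. By Bernstein's inequality and a union bound, with probability tending to $1$,
$$|\Gamma_{i+l}-\Gamma_i-l|\le c\big(\sqrt{l\log N}+\log N\big)\qquad\text{for all }0\le i\le i+l\le N+1.$$
On this event, $U_N(u)-u=o(1)$ uniformly, and
$$|U_N(u')-U_N(u)-(u'-u)|\le c'\left(\sqrt{\frac{|u'-u|\log N}N}+\frac{\log N}N\right)=o(1)\,(|u'-u|+\eta),$$
since $N\eta/\log N\to\infty$. As $X$ is $C^1$, this gives (8). The argument for $Y_M$ is the same.

The deformed samples are sorted i.i.d. samples from the pushforwards of $\alpha$ and $\beta$. The densities are positive and $C^1$, and $V_1,V_2$ are $C^1$ and vanish at the endpoints. Each pushforward therefore has density $1+O(\eta)$ with respect to the original measure, and relative entropy $O(\eta^2)$. By tensorization and Pinsker's inequality, the laws of the original and deformed samples are at total variation distance $O(\eta\sqrt N)=o(1)$, uniformly in $t$. Integrating over $Q$ proves the second claim. ∎

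### A.2 Convergence to the population problem

**Lemma 4.** *The UOT problem between $\alpha$ and $\beta$ has unique continuous optimal potentials $f_\infty,g_\infty$. They are $C^1$, with $f_\infty'(\xi)=2D$ and $g_\infty'(\zeta)=-2D$. The functions $\xi,\zeta$ are $C^2$ with positive derivatives. For regular samples, every edge $(i,j)$ of $\pi^t$ and each of its levels $s$ satisfy*
$$(x_i^t,\,y_j^t,\,f_i^t,\,g_j^t)=(\xi,\,\zeta,\,f_\infty\circ\xi,\,g_\infty\circ\zeta)(s)+o(1).$$

*Proof.* Consider any sequence of configurations in the two intervals whose empirical quantile functions converge uniformly to $X$ and $Y$. Every point has an edge, so $f_i=\min_j(C_{ij}-g_j)$, and symmetrically for $g$. These formulas extend the potentials to equi-Lipschitz functions on the intervals. An edge equation bounds $f+g$, and equality of the total masses bounds $f-g$.

Along a subsequence, the potentials therefore converge uniformly and the plans converge weakly. The limits satisfy the analogue of (2) for $(\alpha,\beta)$, so they are optimal by weak duality. Strict convexity of KL makes the optimal marginals unique. These determine the continuous potentials, and the plan is their monotone coupling. Hence the whole sequence converges.

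The limiting marginals have positive continuous densities on the two intervals. The quantile functions of the normalized marginals thus converge uniformly to $\xi$ and $\zeta$.

The function $x\mapsto(x-\zeta(s))^2-f_\infty(x)$ is minimal at $\xi(s)$. So the Lipschitz function $f_\infty$ has derivative $2D\circ\xi^{-1}$ almost everywhere. This derivative is continuous, hence $f_\infty$ is $C^1$. The density $e^{-f_\infty/\rho}\alpha$ is then positive and $C^1$, which gives the claim on $\xi$. The same reasoning applies to $g_\infty$ and $\zeta$.

Finally, every sequence of regular samples, deformed by any $t_N\in Q$, is a sequence of the kind considered. This proves the uniform estimate. ∎

### A.3 Proof of Lemma 2

By uniqueness and compactness, the optimal plan and potentials are continuous in $t$. By Proposition 1, the potentials agree at each $t$ with one of finitely many analytic functions, so they are Lipschitz. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. At almost every $t$, we may therefore differentiate the equations of Proposition 1 with the current forest held fixed.

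*Variation within a tree.* Suppose $x_i^t$ and $x_{i+1}^t$ share the neighbour $y_j^t$. Then $f_{i+1}^t-f_i^t=C^t_{i+1,j}-C^t_{ij}$, and Lemma 4 gives
$$\begin{aligned}\eta^{-1}\nabla(f_{i+1}^t-f_i^t)&=2(x_{i+1}^t-x_i^t)\big(V_1(x_{i+1})-V_2(y_j)\big)+2(x_i^t-y_j^t)\big(V_1(x_{i+1})-V_1(x_i)\big)\\&=(x_{i+1}-x_i)\big[(4\chi+2D\chi'/\xi')(\sigma_i)+o(1)\big].\end{aligned}$$
The definitions give $R'=4\chi\xi'+2D\chi'$, so $R(\sigma_{i+1})-R(\sigma_i)$ has the same expansion. Thus
$$|\nabla F_{i+1}-\nabla F_i|=o(1)\,(x_{i+1}-x_i).$$
If $\iota_T$ denotes the total variation of $i\mapsto\nabla F_i$ within a tree $T$, then $\sum_T\iota_T=o(1)$.

*Mean on a tree.* Differentiating the equality of masses on $T$ gives
$$\sum_{(i,j)\in T}\pi_{ij}^t(\nabla f_i^t-\nabla g_j^t)=0.$$
On edges we have $\nabla g_j^t=\nabla C_{ij}^t-\nabla f_i^t$. Hence $\nabla F_i$ has the same $\pi^t$-weighted mean $\bar W_T$ on $T$ as
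$$W_{ij}=R(\sigma_i)-(x_i^t-y_j^t)\big(V_1(x_i)-V_2(y_j)\big).$$
In particular, $|\nabla F_i-\bar W_T|\le\iota_T$ on $T$. By Lemma 4, $W_{ij}=\theta(s)+o(1)$ at every level $s$ of the edge. So $\bar W_T=\bar\theta_i+o(1)$, which proves the first estimate.

*Total variation.* The quantity $W_{ij}$ is an $O(1)$-Lipschitz function of $(x_i,y_j)$. Its total variation along the monotone sequence of edges is therefore $O(1)$. The means $\bar W_T$ of consecutive trees have at most twice that total variation. The total variation of $i\mapsto\nabla F_i$ exceeds theirs by at most $3\sum_T\iota_T$. ∎

### A.4 Proof of Lemma 3

It suffices to treat an arbitrary sequence of regular samples with parameters $t=t_N\to t_\infty\in Q$.

*Equations in terms of ranks.* Let $\mathcal A^t,\mathcal B^t$ be the piecewise affine bijections of $[0,1]$ with $\mathcal A^t(i/N)=A_i^t$ and $\mathcal B^t(j/M)=B_j^t$. Put $w^t=(\mathcal B^t)^{-1}\circ\mathcal A^t$. For $u\in(0,1]$, the pair $(i,j)=(\lceil Nu\rceil,\lceil Mw^t(u)\rceil)$ is an edge. Write $D^t(u)=x_i^t-y_j^t$ and $f^t(u)=f_i^t$. By (2), almost everywhere,
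$$(w^t)'=\exp\Big(\big((D^t)^2-2f^t\big)/\rho\Big),\qquad w^t(0)=0,\quad w^t(1)=1.\tag{10}$$

Let $j$ be the last neighbour of $i$ and $j'$ the first neighbour of $i+1$, so that $j'\in\{j,j+1\}$. Conditions (2) give
$$C^t_{i+1,j'}-C^t_{ij'}\le f^t_{i+1}-f^t_i\le C^t_{i+1,j}-C^t_{ij}.$$
All spacings are $o(\eta)$. Whether or not there is a cut, it follows that
$$f^t_{i+1}-f^t_i=\big(2D^t(i/N)+o(\eta)\big)(x^t_{i+1}-x^t_i).\tag{11}$$

We regard population quantities as functions of either $u$ or $s$, through $X(u)=\xi(s)$. By Lemma 4, $D^t\to D$ and $w^t\to w:=Y^{-1}\circ\zeta$ uniformly. By (10), $(w^t)'\to w'$ in $L^\infty$.

*Linearization.* Set
$$\omega_N=w^t-w^0,\qquad\varphi_N=f^t-f^0,\qquad\ell_N=\eta+\|\omega_N\|_\infty+\|\varphi_N\|_\infty.$$
Regularity (8) of $Y_M$ gives, uniformly in $u$,
$$D^t-D^0=2\eta\,t\cdot\chi-Y'(w)\,\omega_N+o(\ell_N).\tag{12}$$
Subtracting (10) and (11) at $0$ from the same equations at $t$ gives
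$$\rho\,\omega_N'=2w'\big[D\,(D^t-D^0)-\varphi_N\big]+o(\ell_N),\tag{13}$$
$$\varphi_N\Big(\frac iN\Big)=\varphi_N\Big(\frac1N\Big)+2\sum_{l<i}\big[D^t-D^0+\eta D\;t\cdot V_1'(X)\big]\Big(\frac lN\Big)\,(x_{l+1}-x_l)+o(\ell_N).\tag{14}$$

By (12) and (13), the functions $\omega_N/\ell_N$ are equi-Lipschitz. Pass to a subsequence along which they converge uniformly to some $\omega$, the numbers $\varphi_N(1/N)/\ell_N$ converge, and $\eta/\ell_N\to\gamma\in[0,1]$. After division by $\ell_N$, the bracket in (14) converges uniformly to a continuous function. The Riemann sums then converge uniformly, so $\varphi_N/\ell_N$ has a uniform limit $\varphi$. Moreover,
$$\gamma+\|\omega\|_\infty+\|\varphi\|_\infty=1.\tag{15}$$

*The limit system.* From now on, primes denote derivatives in $s$. Put $\hat\chi=\gamma\,t_\infty\cdot\chi$ and $\hat D=2\hat\chi-\zeta'\omega/w'$. Equations (12)–(14) become
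$$\rho\,\omega'=2w'(D\hat D-\varphi),\qquad\varphi'=2\hat D\xi'+2D\hat\chi',\qquad\omega(0)=\omega(1)=0.$$
The function $w'=\beta(\zeta)\zeta'$ is proportional to $e^{g_\infty(\zeta)/\rho}$, so $w''/w'=-2D\zeta'/\rho$. Set $H=\rho\omega/(2w')$. Then $\hat D=2\hat\chi-2\zeta'H/\rho$, and
$$H'=2D\hat\chi-\varphi,\qquad H''=2(\xi'-\zeta')\hat\chi-2\hat D\xi'=-\gamma\,t_\infty\cdot\psi+qH.$$
Since $q>0$ and $H(0)=H(1)=0$, we get $H=\gamma\,t_\infty\cdot G\psi$. Therefore
$$\varphi=\gamma\,t_\infty\cdot\big(2D\chi-(G\psi)'\big).$$

If $\gamma=0$, then $\omega=\varphi=0$, contradicting (15). So $\gamma>0$, and $\varphi_N/\eta$ converges uniformly to $t_\infty\cdot(2D\chi-(G\psi)')$. This limit does not depend on the subsequence. Substituting it into the definition of $F_i$ gives $F_i(t)=t\cdot\Theta(\sigma_i)+o(1)$. Finally, $\Theta'=\psi+(G\psi)''=qG\psi$. ∎
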